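# A Tits Alternative for Causal States: The Three Prediction Frontiers of Ergodic Finite-Rank Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction frontier of a process gives the least memory $\mathcal C(\delta)$ that predicts its future to within $\delta$ bits of the optimum. We classify the frontier's growth for every stationary, ergodic, finite-alphabet process of finite rank. This class contains all irreducible finite hidden Markov models. To each such process we attach a group of matrices. If the group is virtually abelian, the statistical complexity is finite and the frontier is bounded. Otherwise the group contains a nonabelian free group, no causal state has positive probability, and the frontier diverges. It is then $\Theta(\log 1/\delta)$ or $o(\log 1/\delta)$, according as a certain forgetting rate is finite or infinite. All three types are preserved by time reversal. The sublogarithmic type occurs, but never with algebraic word probabilities, and only for a null set of parameters in each hidden Markov architecture. For three-state models with rational parameters, no algorithm separates a bounded frontier from one whose slope against $\log 1/\delta$ is at least $1/2-\varepsilon$.

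**Keywords:** causal states, statistical complexity, hidden Markov models, time reversal, linear groups.

## I. Introduction

Computational mechanics gives every stationary process a canonical predictor, its $\epsilon$-machine [2]. The machine's states, the *causal states*, are the classes of histories that share a conditional distribution of futures. Their entropy is the *statistical complexity* $C_\mu$. Shalizi and Crutchfield proved that no equally accurate predictor uses less memory, and that the minimizer is unique [1].

Those theorems do not say how large the minimizer is. Even a small hidden Markov model can have a continuum of causal states. Its $C_\mu$ is then infinite, and the useful question is how much memory approximate prediction takes.

Ref. [1] raises four matters that bear on this:

- It leaves the cardinality of the causal states open.
- It shows that an $\epsilon$-machine is a monoid, and proposes reading the subgroups as symmetries.
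- It observes that $C_\mu$ can change under time reversal.
- It asks what can be said in general about the shape of the "prediction frontier", the trade-off between memory and accuracy.

We answer these together for stationary, ergodic, finite-alphabet processes of finite rank. From the words of lowest rank we build a group $\Gamma$. When $\Gamma$ is not virtually abelian, that is, has no abelian subgroup of finite index, we also define a forgetting rate $\lambda$. Exactly three things can happen.

| Type | Condition | Causal states | Frontier as $\delta\to0$ |
|---|---|---|---|
| Bounded | $\Gamma$ virtually abelian | Countable, $C_\mu<\infty$ | Bounded |
| Logarithmic | $\Gamma$ has a nonabelian free subgroup, $\lambda<\infty$ | No atoms | $\Theta(\log 1/\delta)$ |
| Sublogarithmic | $\Gamma$ has a nonabelian free subgroup, $\lambda=\infty$ | No atoms | Unbounded, $o(\log1/\delta)$ |

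No positivity, invertibility, aperiodicity, or separation condition is needed. The type is the same in both directions of time. Within this class, therefore, optimal prediction takes finite memory exactly when optimal retrodiction does.

Section II reviews earlier work and Sec. III fixes the setting. Section IV constructs the group and decomposes the $\epsilon$-machine. Section V proves the classification and its time symmetry. Section VI shows that the third type is exceptional but exists, and that the frontier's slope cannot be calculated. The appendices show that time symmetry fails without finite rank and trace the methods to their sources.

## II. Infinite Machines

### A. Counting States

Blackwell introduced the distribution of an observer's beliefs about a hidden chain [4]. Crutchfield and Upper gave examples with finite, countable, and fractal sets of causal states [5, 6]. Grassberger proposed the entropy of an optimal forecaster as a measure of complexity [3], and Zambella and Grassberger evaluated it for models in which certain words reset the forecaster [7]. A resetting word suffices for finite memory. It is not necessary, as the nonexact machines of Travers and Crutchfield show [8]. Theorem 1 gives a condition that is both.

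We take causal states to be classes of infinite histories, as in Ref. [1]. For the case in favor of finite histories, see Ref. [9].

### B. Trading Memory for Accuracy

Still, Crutchfield, and Ellison posed lossy prediction as a rate-distortion problem [10]. Marzen and Crutchfield bounded its cost from above by laying a grid over the beliefs [11]. Jurgens and Crutchfield called the information dimension of the causal states the *statistical complexity dimension* and developed methods to evaluate it [12]. Feng and Meng obtained matching logarithmic bounds for strictly positive, nondegenerate two-state models under a uniform error criterion [13]. Theorem 2 identifies all ergodic finite-rank processes for which our frontier is logarithmic.

### C. Reversing Time

Ellison and co-workers found that forward and reverse $\epsilon$-machines usually differ, and that one can be finite while the other is infinite [14]. Theorem 3 limits how far this asymmetry can go.

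## III. Processes of Finite Rank

### A. Linear Presentations

Throughout, $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, with finite alphabet $\mathcal A$. We write $X_{a:b}=X_a\cdots X_{b-1}$ and $h_L=X_{-L:0}$. The past is $\overleftarrow X$ and the future is $\overrightarrow X$. A word $w$ is *allowed* if $P(w)>0$.

Logarithms are to base 2. The letter $C$ denotes constants that depend on the process and may change from line to line. Matrices act on row vectors from the right, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.

**Definition 1 (Finite Rank).** *The rank $n$ of a process is the rank of the matrix $[P(pv)]$ indexed by pairs of words $p,v$.*

Except in App. A, we assume $n<\infty$. The rank of a hidden Markov process is at most its number of hidden states.

The realization theorem [15, 16] provides a row $\pi$, a column $\mathbf 1$, and real $n\times n$ matrices $T_a$ such that
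$$P(w)=\pi T_w\mathbf 1,\qquad T_w=T_{w_1}\cdots T_{w_L}.$$
There are words $p_i,v_j$ of length less than $n$ for which the $\pi T_{p_i}$ and the $T_{v_j}\mathbf 1$ are bases. The entries may be negative, and can be taken in the field generated by the word probabilities. We fix such a presentation and put
$$D_w=[P(p_iwv_j)]_{i,j\le n}.$$
This is $T_w$ multiplied on each side by a fixed invertible matrix.

**Lemma 1 (Causal States Are Vectors).**

*(a) $\|T_w\|\le CP(w)$. Hence $P(vw)\le C_0P(v)P(w)$ for a constant $C_0$.*

*(b) The $T_w$ span all $n\times n$ matrices.*

*(c) The vectors $S^{(L)}=\pi T_{h_L}/P(h_L)$ converge almost surely to a bounded vector $S$, and $ST_v\mathbf 1=P(v\mid\overleftarrow X)$ for every word $v$.*

*(d) The probability that a given allowed word does not occur in $h_L$ decays exponentially in $L$.*

*Proof.* (a) Every entry of $D_w$ lies between $0$ and $P(w)$.

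(b) Put $T=\sum_aT_a$. By ergodicity, the Cesàro means of $\pi T_pT^iT_v\mathbf 1$ tend to $P(p)P(v)$. So those of $T^i$ tend to $\mathbf 1\pi$. The span therefore contains every $T_{v_j}\mathbf 1\pi T_{p_i}$, and these form a basis.

(c) The coordinates $S^{(L)}T_v\mathbf 1=P(v\mid h_L)$ are bounded martingales.

(d) Let $u$ be allowed. The Cesàro means of $ST^iT_u\mathbf 1$ tend to $P(u)$ uniformly in $S$. So there is a fixed $j$ such that, given almost any past, $u$ occurs within the next $j$ symbols with probability at least $P(u)/2$. Apply this to successive blocks. QED.

By (c), we may identify the causal state with $S$. Its value at time $t$ is $S_t$. We set $C_\mu=H[S]$, which is infinite if the law of $S$ is not purely atomic.

Since $0\le ST_wT_v\mathbf 1\le ST_w\mathbf 1$, we have $ST_w=0$ exactly when $ST_w\mathbf 1=0$. After a word $w$, the state $S$ becomes $ST_w/ST_w\mathbf 1$. Stationarity then gives, for $f\ge0$,
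$$\mathbb E\big[f(S);\,h_{|w|}=w\big]=\mathbb E\Big[(ST_w\mathbf 1)\,f\Big(\frac{ST_w}{ST_w\mathbf 1}\Big)\Big].\tag{1}$$

**Lemma 2 (Forgetting Lemma).** *Put $c_L=T_{h_L}\mathbf 1/P(h_L)$. Almost surely,*
$$T_{h_L}/P(h_L)-c_LS\longrightarrow0 .$$

*Proof.* Fix words $p,v$ and let $Z_L=P(v\mid h_L)$. Then
$$\pi T_p\Big(\frac{T_{h_L}}{P(h_L)}-c_LS^{(L)}\Big)T_v\mathbf 1=\mathbb E\big[\,1_{\{X_{-L-|p|:-L}=p\}}\,(Z_{L+|p|}-Z_L)\,\big|\,h_L\big].$$
Martingale increments are orthogonal, so $\sum_L\mathbb E(Z_{L+|p|}-Z_L)^2\le|p|$. The displayed quantity therefore tends to zero almost surely. Take $p=p_i$ and $v=v_j$, and use that $c_L$ is bounded and $S^{(L)}\to S$. QED.

### B. The Frontier

As in Ref. [1], a *rival* is a function $R$ of the past. We take rivals to have countably many values.

**Definition 2 (Prediction Frontier).** *The loss of a rival is $\Delta(R)=I[\overleftarrow X;\overrightarrow X\mid R]$. The prediction frontier is*
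$$\mathcal C(\delta)=\inf\{H[R]:\Delta(R)\le\delta\}.$$

The loss is the predictive information that $R$ discards. The prescient rivals of Ref. [1] are those with no loss.

## IV. The Structure Group

### A. Markers

**Definition 3 (Marker and Structure Group).** *A marker is a nonempty allowed word $u$ for which $T_u$ has the least possible rank, $r$. Factor $T_u=FG$, with $F$ of size $n\times r$ and $G$ of size $r\times n$. Put*
$$M_w=GT_wF .$$
*The structure group $\Gamma\le GL_r(\mathbb R)$ is generated by the nonzero $M_w$.*

The definition makes sense because $FM_wG=T_{uwu}$ has rank $0$ or $r$. For the same reason, $y\mapsto yGT_w$ is injective whenever $uw$ is allowed. We fix $u$, $F$, and $G$; every result holds for each choice.

By Lemma 1(b), the $M_w$ span all $r\times r$ matrices. So no nonzero proper subspace of $\mathbb R^r$ or $\mathbb C^r$ is invariant under all of them.

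Put $Y=SF$ and $Y_t=S_tF$. Then $Y\ne0$ exactly when $P(u\mid\overleftarrow X)>0$, an event of positive probability. For allowed $uw$, put
$$b_w=GT_w\mathbf 1/P(uw).$$
These columns are bounded, by Lemma 1(a), since $F$ has a left inverse. They satisfy
$$Yb_w\ge0,\qquad \mathbb E[Yb_w]=\pi Fb_w=1.\tag{2}$$

Almost every past has infinitely many suffixes of the form $uw$. Multiply Lemma 2 on the right by $F$ and on the left by a left inverse of $F$. Along those suffixes we get
$$M_w/P(uw)=b_wY+o(1).\tag{3}$$

**Lemma 3 (Finite Orbits Attract).** *If $\Gamma$ permutes a finite nonempty family of nonzero subspaces of $\mathbb C^r$, then $Y$ almost surely lies in one of them.*

*Proof.* In Eq. (3), pass to a subsequence on which $b_w\to b$. By Eq. (2), $b\neq0$. The family has an invariant span, so it spans $\mathbb C^r$. Hence some member contains a vector $o$ with $ob\ne0$. The vectors $oM_w/P(uw)$ lie in the union of the family, which is closed. They converge to $(ob)Y$. QED.

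The lemma also applies to real subspaces, by complexifying them.

### B. Blocks

Call a subspace $U\subseteq\mathbb R^r$ *charged* if $P(0\ne Y\in U)>0$. Let $s$ be the least dimension of a charged subspace. The charged subspaces of dimension $s$ are the *blocks*.

**Lemma 4 (Block Lemma).** *There are finitely many blocks $U_1,\dots,U_k$. They are permuted by $\Gamma$, their union almost surely contains $Y$, and*
$$\mathbb R^r=U_1\oplus\cdots\oplus U_k .$$
*Every nonzero subspace of $\mathbb R^r$ with a finite $\Gamma$-orbit has dimension at least $s$, with equality only for blocks.*

*Proof.* Let $\mathcal U$ be the family of blocks. Two distinct subspaces of dimension $s$ meet in an uncharged subspace.

*Step 1: blocks are mapped to blocks.* Let $M=M_w\neq0$. If $0\ne Y\in U$, then $ST_{uwu}=YMG\ne0$. So $uw$ comes next with positive probability, and the new value of $Y$ is then a positive multiple of $YM$. Thus $\mathcal UM\subseteq\mathcal U$. The span of $\mathcal U$ is therefore invariant, and equals $\mathbb R^r$.

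*Step 2: some block lies outside the span of the others.* Fix $U\in\mathcal U$ and let $A=\{0\ne Y\in U\}$. By Lévy's zero-one law, $P(A\mid h_L)\to1$ almost surely on $A$. So there are allowed words $uw_j$ such that the probability of $A$, given that the past ends in $uw_j$, tends to 1. By Eq. (1), this says
$$\mathbb E\big[Yb_{w_j};\ 0\neq YM_{w_j}\in U\big]\to1 .$$

For large $j$, then, $M_{w_j}$ is invertible. Put $V_j=UM_{w_j}^{-1}$. Since $Yb_{w_j}$ is uniformly bounded, $P(0\ne Y\in V_j)$ is bounded below. Only finitely many subspaces of dimension $s$ can carry that much probability. We may therefore assume that $V_j=V$ is constant and that $b_{w_j}\to b$. By Eq. (2),
$$Yb\ge0,\qquad\mathbb E[Yb;\,Y\in V]=1,\qquad\mathbb E[Yb;\,Y\notin V]=0.\tag{4}$$

So $V$ is a block that $b$ does not annihilate. Let $U'$ be any other block. Almost surely on $\{0\ne Y\in U'\}$ we have $Y\notin V$, and so $Yb=0$. Hence $U'\cap b^\perp$ is charged. By minimality of $s$, it is all of $U'$.

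*Step 3: finiteness.* Call a member of a spanning family *essential* if the other members do not span. Let $\mathcal E$ be the set of essential blocks. It is nonempty by Step 2. Every spanning subfamily of $\mathcal U$ contains $\mathcal E$, so $|\mathcal E|\le r$.

For $M=M_w\ne0$, the subfamily $\mathcal UM$ spans. It therefore contains $\mathcal E$, and each member of $\mathcal E$ is essential in it. But the essential members of $\mathcal UM$ are exactly those of $\mathcal EM$. So $\mathcal E\subseteq\mathcal EM$, and counting gives equality.

Thus $\Gamma$ permutes $\mathcal E$. By Lemma 3, the union of $\mathcal E$ almost surely contains $Y$. Every block then meets some member of $\mathcal E$ in a charged subspace, so $\mathcal U=\mathcal E$.

*Step 4: directness.* By Lemma 3, any finite orbit of nonzero subspaces has a charged member. This proves the last sentence of the lemma. Now $U_i\cap\sum_{j\ne i}U_j$ has a finite orbit. Its dimension is less than $s$, because $U_i$ is essential. It is therefore zero. QED.

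### C. The Active Subspace

When a marker starts at time $t$, almost surely $Y_t\ne0$, so $Y_t$ lies in a unique block $U(t)$. If $X_{t:0}=uw$, define the *active subspace*
$$E_0=U(t)\,GT_w\subseteq\mathbb R^n .$$

This does not depend on which occurrence of $u$ is used. Indeed, if $X_{t:0}=uw'uw$, the block at the second marker is $U(t)M_{w'}$, and $M_{w'}GT_w=GT_{w'uw}$. Two overlapping occurrences can each be compared with a much earlier one. Define $E_t$ by shifting.

**Lemma 5 (Decomposition Lemma).** *Almost surely $\dim E_t=s$, $S_t\in E_t$, and $E_{t+1}=E_tT_{X_t}$. The variable $E_0$ has countably many values and finite entropy. Every fixed subspace of dimension less than $s$ contains $S$ with probability zero.*

*Proof.* The first sentence follows from the definition, since $y\mapsto yGT_w$ is injective and $S$ is a multiple of $Y_tGT_w$.

Let $uW$ be the shortest suffix of the past that begins with $u$. By Lemma 1(d), $|W|$ has an exponential tail, so $H[W]<\infty$. Hence $H[E_0]\le H[W]+\log k$.

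On $\{W=w\}$, confining $S$ to a subspace of dimension less than $s$ confines the nonzero vector $Y_{-|uw|}$ to an uncharged subspace. There are only countably many $w$. QED.

*Remark.* The $\epsilon$-machine thus has three layers, in the spirit of the Krohn–Rhodes decomposition mentioned in Ref. [1]. A buffer holds the word since the last marker. A finite permutation group moves the index of the block. Invertible linear maps move a point in the projective space of $E_t$. The first two layers always have finite entropy, and the third is trivial when $s=1$.

**Definition 4 (Forgetting Rate).** *If $s\ge2$, put*
$$\lambda=-\lim_{L\to\infty}\frac1L\log\,(\sigma_1\sigma_2)\big(T_{X_{0:L}}|_{E_0}\big)\in[0,\infty].$$

The product $\sigma_1\sigma_2$ is submultiplicative, and here it is bounded. By Kingman's subadditive ergodic theorem [17], the limit exists and is constant almost surely. The products $T_{h_L}|_{E_{-L}}$, which grow backward in time, have the same limit.

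Write $g_L=\sigma_2(T_{h_L}|_{E_{-L}})$. This is positive by Lemma 5, and
$$\sigma_1\sigma_2/C\le g_L\le(\sigma_1\sigma_2)^{1/2}.\tag{5}$$

## V. Classification and Symmetry

We use two facts about subgroups of $GL_r(\mathbb C)$. Tits's theorem says that one without a nonabelian free subgroup has a solvable subgroup of finite index [18]. The Lie–Kolchin–Mal'cev theorem says that a solvable one has a finite-index subgroup with a common eigenvector [19].

**Theorem 1 (The Alternative).** *For a stationary, ergodic, finite-alphabet process of finite rank, the following are equivalent.*

1. *Some causal state has positive probability.*
2. *$C_\mu<\infty$.*
3. *$s=1$.*
4. *$\Gamma$ is virtually abelian.*
5. *$\Gamma$ has no nonabelian free subgroup.*

*Proof.* Clearly (2) implies (1). By the last part of Lemma 5, (1) implies (3). If $s=1$, then $S$ is the unique vector on the line $E_0$ with $S\mathbf 1=1$. So $C_\mu\le H[E_0]<\infty$, and (3) implies (2).

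If $s=1$, the subgroup that fixes every block has index at most $r!$. It is diagonal in a basis taken from the blocks. So (3) implies (4), which clearly implies (5).

Assume (5). By the two facts above, some complex line has a finite $\Gamma$-orbit. By Lemma 3, $Y$ lies in finitely many complex lines. Each contains at most one real line, so $s=1$. QED.

*Remark.* Suppose every labeled transition of a hidden Markov model has positive probability. Then $P(v\mid\overleftarrow X)\ge cP(v)$ for some $c>0$ and all $v$. So $Yb\ge c$ in Eq. (4), and there is only one block. For such models $s=r$, and a word of rank one is the only route to finite memory.

**Theorem 2 (The Three Frontiers).** *A stationary, ergodic, finite-alphabet process of finite rank $n$ has exactly one of the following types.*

- ***Bounded:*** *$s=1$. Then $\mathcal C(\delta)\le C_\mu<\infty$.*
- ***Logarithmic:*** *$s\ge2$ and $\lambda<\infty$. Then for some $c>0$ and all small $\delta$,*
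$$c\log(1/\delta)\le\mathcal C(\delta)\le n\log(1/\delta)+C.$$
- ***Sublogarithmic:*** *$s\ge2$ and $\lambda=\infty$. Then $\mathcal C(\delta)\to\infty$, but $\mathcal C(\delta)=o(\log1/\delta)$.*

*Proof.* If $s=1$, take $R=S$. From now on assume $s\ge2$. For a rival $R$, write $\hat S=\mathbb E[S\mid R]$.

*Step 1: the grid.* Following Ref. [11], let $R_\delta$ be the cell containing $S$ in a cubical grid of side $\delta<1$. It has at most $C\delta^{-n}$ values. Put $x=(1-\delta)\hat S+\delta\pi$. Then $\|S-x\|\le C\delta$. On words of length $L$, the numbers $xT_v\mathbf 1\ge\delta P(v)$ form a distribution that depends only on $R_\delta$.

The conditional mutual information is at most the mean relative entropy to any such distribution. Bounding relative entropy by the $\chi^2$ divergence and using Lemma 1(a),
$$I[\overleftarrow X;X_{0:L}\mid R_\delta]\le C\,\mathbb E\sum_v\frac{((S-x)T_v\mathbf 1)^2}{xT_v\mathbf 1}\le C\sum_v\frac{\delta^2P(v)^2}{\delta P(v)}=C\delta .$$
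The sums run over allowed words of length $L$. So $\Delta(R_\delta)\le C\delta$, which gives the upper bound $n\log(1/\delta)+C$.

*Step 2: the grid is cheap when $\lambda=\infty$.* Fix $K>0$ and let $L=\lceil K^{-1}\log(1/\delta)\rceil$. We have
$$S=\frac{S_{-L}T_{h_L}}{S_{-L}T_{h_L}\mathbf 1}.$$
The numerator lies within $Cg_L$ of the image of a most expanded direction of $T_{h_L}|_{E_{-L}}$. This image is a line determined by $(E_{-L},h_L)$. The denominator is the conditional probability of the word that occurred. It is at least $(2|\mathcal A|)^{-L}$, except with probability at most $2^{-L}$.

By Eq. (5), $g_L$ decays faster than any exponential. So with probability $1-o(1)$, the state $S$ lies within $\delta$ of that line. Bounded vectors $x$ with $x\mathbf 1=1$ that lie within $\delta$ of one line through the origin lie within $C\delta$ of each other. On this event, therefore, $(E_{-L},h_L)$ leaves only boundedly many possibilities for $R_\delta$. Hence
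$$H[R_\delta]\le H[E_0]+L\log|\mathcal A|+C+o(1)\log(C\delta^{-n}).$$
Since $K$ is arbitrary, $H[R_\delta]=o(\log1/\delta)$. With Step 1 this gives $\mathcal C(\delta)=o(\log 1/\delta)$.

*Step 3: constants for the lower bounds.* We will show that an accurate rival holds a bit about each of many disjoint stretches of the past.

Choose a finite set $\mathcal F$ of values of $E_0$ with total probability at least $0.9$. Let
$$\omega(\varepsilon)=\sup_VP\big(\operatorname{dist}(S,V)\le\varepsilon\big),$$
where $V$ ranges over the $(s-1)$-dimensional subspaces of $\mathbb R^n$. These form a compact set, $S$ is bounded, and each has probability zero by Lemma 5. So $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Choose $\varepsilon$, and then a length $\ell$, such that
$$C_0|\mathcal F|\,\omega(3\varepsilon)\le\tfrac1{32},\qquad P\big(\|S^{(\ell)}-S\|>\varepsilon\big)\le\min\Big(0.1,\frac1{32C_0}\Big).\tag{6}$$

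Now let $R$ be any rival with $\Delta(R)\le\delta$. Pinsker's inequality, applied to the words $v_j$, gives $\mathbb E\|S-\hat S\|^2\le C\delta$. So, for $\rho$ a fixed multiple of $\sqrt\delta$,
$$P\big(\|S-\hat S\|\le\rho\big)\ge0.9 .$$
Call $L$ *resolved* if $P(g_L\ge\rho/\varepsilon)\ge0.9$.

*Step 4: one bit for each resolved length.* Let $L$ be resolved and put $B=X_{-L-\ell:-L}$. We claim that
$$I[R;B\mid h_L]\ge1.\tag{7}$$

For $E\in\mathcal F$, consider the linear map
$$\Psi_E(x)=xT_{h_L}-(xT_{h_L}\mathbf 1)\hat S,\qquad x\in E .$$
It differs from $T_{h_L}|_E$ by a map of rank at most one, so $\|\Psi_E\|\ge\sigma_2(T_{h_L}|_E)$. Let $V_E$ be the orthogonal complement in $E$ of a direction most expanded by $\Psi_E$. It has dimension $s-1$ and is a function of $(R,h_L)$. For $x\in E$,
$$\|\Psi_E(x)\|\ge\sigma_2(T_{h_L}|_E)\operatorname{dist}(x,V_E).$$

When $E=E_{-L}$, the vector $\Psi_E(S_{-L})$ equals $(S_{-L}T_{h_L}\mathbf 1)(S-\hat S)$. Its norm is at most $\|S-\hat S\|$. So with probability at least $0.7$, the state $S_{-L}$ is within $\varepsilon$ of $\bigcup_{E\in\mathcal F}V_E$. By Eq. (6), the event
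$$A=\Big\{\pi T_B/P(B)\text{ is within }2\varepsilon\text{ of }\textstyle\bigcup_{E\in\mathcal F}V_E\Big\}$$
has probability at least $0.6$.

Now resample $B$ from its conditional law given $h_L$, independently of $R$. By Lemma 1(a), that law is at most $C_0$ times the unconditional law of $B$. Under resampling, the probability of $A$ is therefore at most
$$C_0\big(|\mathcal F|\,\omega(3\varepsilon)+P(\|S^{(\ell)}-S\|>\varepsilon)\big)\le\tfrac1{16}.$$
The relative entropy between the true and resampled laws of $(R,B,h_L)$ is $I[R;B\mid h_L]$. Applying data processing to the indicator of $A$ bounds it below by $0.6\log16-1>1$. This proves Eq. (7).

*Step 5: summing.* By the chain rule,
$$H[R]\ge\sum_{j\ge0}I\big[R;X_{-(j+1)\ell:-j\ell}\mid h_{j\ell}\big]\ge\#\{j:j\ell\text{ is resolved}\}.$$
Since $g_L>0$, each fixed $L$ is resolved once $\delta$ is small. So $\mathcal C(\delta)\to\infty$.

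If $\lambda<\infty$, Eq. (5) gives an $L_0$ such that $P(g_L\ge2^{-(\lambda+1)L})\ge0.9$ for all $L\ge L_0$. Every $L$ between $L_0$ and $\log(\varepsilon/\rho)/(\lambda+1)$ is then resolved. This gives the logarithmic lower bound. QED.

*Remark.* The information dimension of the causal states is measured by $H[R_\delta]/\log(1/\delta)$. The proof shows that this ratio stays away from zero for the logarithmic type and tends to zero for the other two.

**Theorem 3 (The Type Is Time-Symmetric).** *A stationary, ergodic, finite-alphabet process of finite rank has the same $s$ as its time reversal and, if $s\ge2$, the same $\lambda$. The two processes therefore have the same type. In particular, their statistical complexities are both finite or both infinite.*

*Proof.* Transposing $\pi$, $\mathbf 1$, and the $T_a$ presents the reversed process. The mirror image of $u$ is a marker for it, with factorization $G^{\mathsf T}F^{\mathsf T}$. The matrix that Definition 3 assigns to the mirror image of $w$ is then $M_w^{\mathsf T}$.

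Change basis in $\mathbb R^r$ so that the blocks are coordinate subspaces. Each nonzero $M_w$ then has exactly one nonzero $s\times s$ submatrix in each block row and each block column. So does its transpose. By the last part of Lemma 4, the block dimension of the reversed process is at most $s$. By symmetry it equals $s$, and the reversed blocks are the same coordinate subspaces.

Let $s\ge2$. For such a matrix $M$, let $a(M)$ be the value of $\sigma_1\sigma_2$ on the submatrix of largest norm. In case of a tie, take the largest value. Then $a(M^{\mathsf T})=a(M)$.

Condition on a marker starting at time 0, so that $Y\ne0$. For $j\ge|u|$, let $w_j$ be the word between the $j$th earlier marker and this one. In Eq. (3), the columns $b_{w_j}$ are bounded away from zero, by Eq. (2). So for large $j$, the largest submatrix of $M_{w_j}$ is the one that maps into $U(0)$. Its domain is the block $U$ occupied at the earlier marker.

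Just after that marker the active subspace is $UG$. On it, $T_{w_ju}$ acts by $yG\mapsto yM_{w_j}G$. Since $G$ is fixed and injective, Definition 4 gives
$$-\frac{\log a(M_{w_j})}{|w_j|}\to\lambda\quad\text{almost surely.}$$

Let $w_j'$ be the word between the marker at time 0 and the $j$th later one. The same argument for the reversed process shows that $-\log a(M_{w'_j})/|w'_j|$ tends to the reversed forgetting rate. The first-return map to the marker preserves the conditioned measure, so $w_j$ and $w_j'$ have the same law. The two limits are therefore equal. QED.

**Corollary 1.** *If a stationary, ergodic, finite-alphabet process has finitely many causal states, its reversal has finite statistical complexity. Up to a null set, the reversal has at most countably many causal states.*

*Proof.* The matrix $[P(pv)]$ factors through the causal states, so it has finite rank. Apply Theorem 3. QED.

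## VI. Exceptions and Limits

### A. The Third Type Is Rare

An *architecture* is a finite, strongly connected, directed graph with edges labeled by symbols. Giving its edges positive transition probabilities produces a hidden Markov model.

**Theorem 4 (The Gap).**

*(a) A stationary, ergodic, finite-alphabet process of finite rank with algebraic word probabilities is bounded or logarithmic. This covers all irreducible hidden Markov models with rational parameters.*

*(b) For each architecture, either Lebesgue-almost every choice of probabilities gives the bounded type, or almost every choice gives the logarithmic type.*

*Proof.* Call a process *tame* if every nonzero minor of $D_w$, for nonempty $w$, has absolute value at least $2^{-C|w|^2}$. We first show that a tame process with $s\ge2$ has $\lambda<\infty$.

If $w$ is allowed and nonempty, $D_w$ has a nonzero minor of order $r$. Its size is at most $(\sigma_1\cdots\sigma_r)(D_w)\le C\sigma_r(T_w)$. So tameness gives $\sigma_r(T_w)\ge2^{-C|w|^2}$.

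Take $W$ as in Lemma 5. The matrices $T_{uW}$ and $T_{uWX_0}$ both have rank $r$, so they have the same left kernel. Any $x\in E_0$ can be written as $zT_{uW}$ with $z$ orthogonal to that kernel, and then $\|z\|\ge\|x\|/C$. Hence
$$\|xT_{X_0}\|\ge\sigma_r(T_{uWX_0})\,\|x\|/C .$$

Let $m_t$ be the least singular value of $T_{X_t}|_{E_t}$. Since $\mathbb E|W|^2<\infty$, we get $\mathbb E\log m_0>-\infty$. The value of $\sigma_1\sigma_2$ on a product of these maps is at least $\prod_tm_t^2$. The ergodic theorem now gives $\lambda<\infty$.

(a) Choose the presentation over a number field. Multiplying a nonzero minor of $D_w$ by a suitable positive integer, at most $2^{C|w|}$, gives an algebraic integer. Its conjugates all have size at most $2^{C|w|}$, and their product is a nonzero integer. So the minor has size at least $2^{-C|w|}$, and the process is tame.

(b) Let the architecture have $n_0$ states. Use all but one of the edge probabilities at each state as coordinates $\theta\in[0,1]^\nu$. By the matrix-tree formula for the stationary distribution, there is a fixed integer polynomial $Z$, positive on the parameter region, such that each $Z(\theta)P_\theta(w)$ is an integer polynomial of degree at most $|w|+n_0$.

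Consider the minors, of order at most $n_0$, of the matrices $[ZP_\theta(pwv)]$ with $|p|,|v|<n_0$. For $|w|=L$ there are $O(|\mathcal A|^L)$ of them. Each is an integer polynomial of degree $O(L)$. Up to powers of $Z$, they include the minors of $D_w$.

A nonzero integer polynomial $f$ of degree at most $d$ satisfies $|f|\ge\varepsilon^{\nu d}$ outside a set of measure at most $2\nu d\varepsilon$, for $0<\varepsilon<1$. This follows by induction on $\nu$: apply the claim to the leading coefficient in the last variable, and keep that variable at distance $\varepsilon$ from the roots. Take $\varepsilon=(2|\mathcal A|)^{-L}$. The Borel–Cantelli lemma shows that almost every $\theta$ is tame.

Finally, almost every $\theta$ has algebraically independent coordinates. For two such points, the field isomorphism $\mathbb Q(\theta)\to\mathbb Q(\theta')$ matches their word probabilities and preserves ranks. It carries a presentation, marker, and factorization for one process to the same data for the other. The resulting structure groups are isomorphic. By Theorem 1, both processes are bounded or neither is. QED.

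### B. A Family of Three-State Models

For a nonempty string $\alpha$ of decimal digits from $\{4,5\}$, let $[\alpha]$ be its value as an integer. Put
$$\phi_\alpha(x)=10^{-|\alpha|}(x+[\alpha]).$$
Then $\phi_\alpha\circ\phi_{\alpha'}=\phi_{\alpha\alpha'}$, and $\phi_\alpha$ maps $[0,1]$ into $[0.4,0.6]$.

The models depend on the following data:

- pairs $(\alpha_i,\beta_i)$, $1\le i\le m$, of such strings, giving maps $f_i(x,y)=(\phi_{\alpha_i}(x),\phi_{\beta_i}(y))$;
- a line $\Lambda$ of positive slope that meets the square $[0.4,0.6]^2$;
- an integer $N\ge2$ and a number $0<q<1$.

Write $z=x+y$. The triangle $\{x,y\ge0.3,\ z\le1.3\}$ lies in $[0,1]^2$ and has the square in its interior. Let $\Lambda(z)$ be the point of $\Lambda$ with coordinate sum $z$. It is interior to the triangle for $1.1<z<1.3$. With $\eta=q/(m+3)$, define these moves on the triangle.

| Symbol | Probability at $(x,y)$ | Next point |
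|---|---|---|
| $a_i$, $1\le i\le m$ | $\eta$ | $f_i(x,y)$ |
| $\sharp$ | $\eta z$ | $\Lambda(1.15+0.1\,y/z)$ |
| $\flat$ | $\eta(3-z)$ | $\Lambda(1.25-0.1/(3-z))$ |
| Numeral $j$, $0\le j<N$ | $(1-q)/N$ | $\Lambda\big(1.1+(j+z-0.5)/(5N)\big)$ |

The probabilities sum to 1, and every next point is interior. In each row, both the probability and its product with the next point are affine in $(x,y)$.

Take the three vertices as hidden states. From a vertex, choose a symbol by the table, and choose the next vertex by the barycentric coordinates of the next point. This is a hidden Markov model with all labeled transitions positive. The table is exactly the Bayesian update of an observer's belief. Since $P(\sharp\mid\overleftarrow X)=\eta z$, the current value of $z$ is a linear function of $S$.

The *skeleton* of a word is obtained by replacing each numeral with a blank. With $H_2$ the binary entropy, put
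$$\gamma=(1-q)\log N-H_2(q)-q\log(m+2).$$
Given any past, the next symbol is a uniformly chosen numeral with probability $1-q$. Therefore
$$H[h_L]-H[\text{skeleton of }h_L]\ge\gamma L.\tag{8}$$
We always take $q$ small enough that $\gamma>0$.

The *images* of $\Lambda$ are the lines $f_{i_j}\circ\cdots\circ f_{i_1}(\Lambda)$, for $j\ge0$. All have positive slope.

**Lemma 6 (Alignment Lemma).** *If some image of $\Lambda$ contains the origin, then some word has a transition matrix of rank one, and $C_\mu<\infty$. Otherwise $C_\mu=\infty$.*

*Proof.* The ratio $y/z$ is constant on a line through the origin. In the first case, therefore, a word $0\,a_{i_1}\cdots a_{i_j}\sharp$ sends every belief to the same point. Its matrix has rank one, so $r=s=1$.

In the second case, take two pasts whose last $L$ symbols differ but have the same skeleton. Just after the last differing numeral, the two beliefs are distinct points of $\Lambda$. Each later symbol acts injectively on the current image of $\Lambda$ and leads to another image. So the final values of $z$ differ. Thus $S$ and the skeleton determine $h_L$. By Eq. (8), $C_\mu\ge\gamma L$ for every $L$. QED.

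**Theorem 5 (The Third Type Occurs).** *Let $\psi(\delta)\to\infty$ as $\delta\to0$. There is a three-state hidden Markov model, with positive real transition probabilities, that is sublogarithmic and has $\mathcal C(\delta)<\psi(\delta)$ for arbitrarily small values of $\delta$.*

*Proof.* We may assume $\psi(\delta)=o(\log1/\delta)$. Use the two pairs $(4,4)$ and $(4,5)$. Let $\Lambda_\theta$ be the line of slope $\theta$ through $(4/9,4/9)$. Let $\theta$ range over the Cantor set
$$\mathcal K=\{\tfrac94\times0.d_1d_2\ldots\;:\;d_i\in\{4,5\}\}.$$
The preimages of the origin are the points $(-[\alpha],-[\beta])$, where $\alpha=4\cdots4$ and $\beta$ is any string of the same length. Such a point lies on $\Lambda_\theta$ exactly when $\theta=\frac94\times0.\beta444\ldots$. These values form a countable dense set $\mathcal K_0\subset\mathcal K$.

Fix $\theta_0\in\mathcal K_0$, and let $u$ be its rank-one word from Lemma 6. Let $R$ be the shortest suffix of $h_L$ that begins with $u$, or $*$ if there is none. At $\theta_0$, the entropy $H[R]$ is bounded by some $H_0$ independent of $L$.

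Let $Q_t$ be the hidden state. The Markov property gives
$$\Delta(R)\le I[\overleftarrow X;Q_0\mid R]\le I[Q_{-L},h_L;Q_0\mid R].$$
The right side and $H[R]$ involve only finitely many variables, so both are continuous in $\theta$. At $\theta_0$, the right side is at most $P(R=*)\log3$, because $u$ has rank one. This tends to zero as $L\to\infty$.

Given $j$, choose $\delta<1/j$ with $\psi(\delta)>H_0$. Then choose $L$ so that this bound on the loss is below $\delta$. It follows that $\mathcal C_\theta(\delta)<\psi(\delta)$ for all $\theta$ near $\theta_0$. So each set
$$\{\theta\in\mathcal K:\ \mathcal C_\theta(\delta)<\psi(\delta)\text{ for some }\delta<1/j\}$$
has dense interior in $\mathcal K$. By Baire's theorem, some $\theta\notin\mathcal K_0$ lies in all of them. Its process is not logarithmic. By Lemma 6, it is not bounded. QED.

### C. The Slope Cannot Be Calculated

Ref. [1] lists calculability among the aims of computational mechanics, in contrast to Kolmogorov complexity. The growth rate of the frontier does not meet that aim.

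**Theorem 6 (Incalculable Frontiers).** *Fix $0<\varepsilon<1/2$. Consider three-state hidden Markov models with positive rational transition probabilities, over arbitrary finite alphabets, that are promised to satisfy one of*
$$C_\mu<\infty\qquad\text{or}\qquad\liminf_{\delta\to0}\frac{\mathcal C(\delta)}{\log(1/\delta)}\ge\frac12-\varepsilon .$$
*No algorithm decides which holds.*

*Proof.* Given pairs $(\alpha_i,\beta_i)$, $0\le i\le m$, it is undecidable whether
$$\alpha_{i_j}\cdots\alpha_{i_1}\alpha_0=\beta_{i_j}\cdots\beta_{i_1}\beta_0\tag{9}$$
for some $j\ge0$ and some indices in $\{1,\dots,m\}$. This is Post's correspondence problem [20] with the last pair prescribed.

Take $\Lambda=\{(\phi_{\alpha_0}(t),\phi_{\beta_0}(t)):t\in\mathbb R\}$. Its images are the lines $\{(\phi_\alpha(t),\phi_\beta(t))\}$, where $\alpha$ and $\beta$ are the two sides of Eq. (9). Such a line contains the origin exactly when $\alpha=\beta$. So a solution gives $C_\mu<\infty$, by Lemma 6.

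Suppose there is no solution, and let $l$ bound the lengths of the given strings. Take two pasts as in the proof of Lemma 6. Just after the last differing numeral, their values of $z$ differ by at least $0.3/(5N)$. Each later numeral multiplies this gap by $1/(5N)$. Each $a_i$ multiplies it by at least $10^{-l}$, and each $\flat$ by at least $10^{-2}$.

For $\sharp$, let the two points have parameters $t,t'$ on the current image. The old gap is at most $0.2|t-t'|$. The new gap is
$$\frac{0.1\,|yx'-y'x|}{zz'}=\frac{0.1\times10^{-|\alpha|-|\beta|}\,|t-t'|\,\big|[\alpha]-[\beta]\big|}{zz'}.$$
Since $[\alpha]\ne[\beta]$ and $zz'\le1.69$, the factor is at least $10^{-|\alpha|-|\beta|-1}$. Here $|\alpha|+|\beta|\le2l(j+1)$, where $j$ counts the symbols $a_i$ immediately before this $\sharp$. Charge $10^{-2l}$ to each of them. Every non-numeral then accounts for a factor of at least $10^{-3l}$.

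With probability tending to 1, $h_L$ has at most $2qL$ non-numerals. For such a skeleton, different words give final values of $z$ separated by at least $0.3\times2^{-\kappa L}$, where
$$\kappa=\log(5N)+6ql\log10 .$$

By Pinsker's inequality, a rival $R$ with loss at most $\delta$ estimates $z$ with mean square error at most $C\delta$. Take the largest $L$ with $2^{-\kappa L}\ge\sqrt\delta\,\log(1/\delta)$. Then $R$ and the skeleton determine $h_L$ with error probability $o(1)$. Fano's inequality and Eq. (8) give $H[R]\ge(\gamma-o(1))L$. The lower limit in the theorem is therefore at least $\gamma/(2\kappa)$.

As $q\to0$, the ratio $\gamma/\kappa$ tends to $\log N/\log(5N)$. So from $m$ and $l$ we can compute an integer $N$ and a rational $q$ with $\gamma/\kappa>1-2\varepsilon$. An algorithm for the promise problem would then decide Eq. (9). QED.

*Remark.* The grid cell $R_\delta$ determines $z$ to within $C\delta$. The same decoding argument shows that the causal states have lower information dimension at least $1-2\varepsilon$ when Eq. (9) has no solution. The dimension is zero when it has one. So no algorithm finds the statistical complexity dimension of all these models to within a fixed error smaller than $1/2$.

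## VII. Concluding Remarks

### A. Discussion

For ergodic processes of finite rank, the algebra of the $\epsilon$-machine decides whether its memory is finite. One causal state of positive probability forces the whole state distribution to have finite entropy. When there is no such state, a free group acts on the predictions, and the forgetting rate decides whether each further bit of accuracy costs a fixed amount of memory on average. Neither test depends on the direction of time.

### B. Limitations of the Current Results

The frontier here ranges over all countable-valued functions of the past. We have not shown that the rivals used for the upper bounds can be updated recursively. Memory is measured by entropy, so the bounded type includes machines with infinitely many states. For the logarithmic type we determine the order of growth but not the constant.

### C. Directions for Future Work

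Theorem 3 leaves open whether prediction and retrodiction have the same leading constant. Theorem 4 assigns a typical type to every architecture, and it would be useful to read that type directly from the labeled graph.

## Appendix A: Time Reversal without Finite Rank

Let $(A_t)$ and $(B_t)$ be independent sequences of fair bits. Let $\tau_t$ be the last time, not later than $t$, at which $A$ equals 1. Put
$$X_t=(A_t,\;B_t,\;B_{2\tau_t-t-1}).$$
This process is stationary and ergodic. After each 1 in the first track, the third track replays the second backward.

Given any past, the continuation $A_0\cdots A_j=10\cdots0$ has positive probability and displays $B_{-1},\dots,B_{-j-1}$. So the forward causal state determines all past bits $B_t$, and its law has no atoms.

Let $J$ be the last $t\ge0$ with $2\tau_t-t-1<0$. It is determined by the future and has an exponential tail. The future tracks $A$ and $B$ are independent of the past, and after time $J$ the third track refers only to them. So the conditional law of the past given the future depends only on the word $X_{0:J+1}$. That word has finite entropy, and hence so do the reverse causal states.

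## Appendix B: Relations to Other Fields

**Linear semigroups.** Attaching a group to the elements of lowest rank is standard [22]. What is added here is its connection with statistical complexity. The encoding of Post's problem by $3\times3$ matrices goes back to Paterson [21].

**Random matrix products.** For independent products of invertible matrices, attraction to a direction and the avoidance of proper subspaces are part of Furstenberg's theory [23]. Guivarc'h proved Hölder regularity of the stationary measure under irreducibility, proximality, and moment assumptions [24]. Bárány, Pollicott, and Simon studied the dimension of Blackwell measures in this spirit [25]. Lemmas 3 and 4 are modeled on that theory, but our factors are dependent and may be singular. Duarte and co-workers analyze two-dimensional products that mix singular and invertible factors [26].

**Filtering.** Approach to rank one, as in Lemma 2, is central to the ergodic theory of filters [27]. Martingale proofs of it are used for quantum trajectories [28].

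## Glossary of Notation

| Symbol | Description | Where introduced |
|---|---|---|
| $h_L$ | Last $L$ symbols of the past | Sec. III A |
| $n,\ \pi,\ T_w,\ \mathbf 1$ | Rank and linear presentation | Sec. III A |
| $S,\ C_\mu$ | Causal state and its entropy | Sec. III A |
| $\Delta(R),\ \mathcal C(\delta)$ | Loss and prediction frontier | Def. 2 |
| $u,\ r$ | Marker and its rank | Def. 3 |
| $M_w,\ \Gamma$ | Matrices between markers and their group | Def. 3 |
| $Y$ | The causal state compressed to $SF$ | Sec. IV A |
| $U_i,\ s$ | Blocks and their dimension | Sec. IV B |
| $E_t$ | Active subspace | Sec. IV C |
| $\lambda$ | Forgetting rate | Def. 4 |
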